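# LOCALLY OPTIMAL ESTIMATION AND INFERENCE FOR THE MINIMUM OF AN ADDITIVE CONVEX FUNCTION IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The extremum of a regression function has been studied since Kiefer and Wolfowitz (1952). Worst-case rates for its location and value over smoothness classes are given by Belitser et al. (2012) and Akhavan et al. (2022). More is known for a convex function of one variable. In the framework of Cai and Low (2015), Cai et al. (2024) determine the difficulty of both problems at each function and attain it adaptively.

Chen (n.d.) takes up additive convex functions of $s$ variables, with constants that do not depend on $s$; see also Chen (2022). For the minimizer, that manuscript shows that every estimator misses the two-point local benchmark somewhere by a factor of order at least $s^{2/3}$. It then finds attainable benchmarks for *separable* methods, which treat each component alone. It contains no result on the minimum, and it leaves open the comparison with unrestricted methods and the sparse high-dimensional case.

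The minimum raises a difficulty that the minimizer does not. It is a sum of $s$ univariate minima, so biases accumulate while random errors cancel, and an estimator that is optimal for each term need not be optimal for the sum. We determine the local difficulty of this problem at every additive convex function, over all procedures and up to absolute constants. We also settle both open questions for the minimum.

We observe
$$dY(\mathbf t)=\mathbf f(\mathbf t)\,d\mathbf t+\varepsilon\,d\mathbf W(\mathbf t),\qquad \mathbf f(\mathbf t)=f_0+\sum_{i=1}^s f_i(t_i),\qquad \mathbf t\in[0,1]^s,$$
where $\mathbf W$ is a Brownian sheet and $\varepsilon>0$ is known. Let $\mathcal F$ be the continuous convex functions on $[0,1]$. The class $\mathcal F_s$ consists of all such $\mathbf f$ with $f_i\in\mathcal F$ and $\int f_i=0$. Minimizers need not be unique. The target is $M(\mathbf f)=\min\mathbf f=f_0+\sum_iM(f_i)$.

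### 1.1. A Function-specific Benchmark

For $f\in\mathcal F$, let $\rho(\eta;f)$ be the number $u>0$ with $\|(M(f)+u-f)_+\|=\eta$. This is the water-filling depth $\rho_m$ of Cai et al. (2024). Put $\rho_i=\rho(\varepsilon;f_i)$ and label the components so that $\rho_1\ge\dots\ge\rho_s$. Adding up optimal univariate estimators gives the error bound $C\sum_i\rho_i$. We show that the right quantity is
$$\Lambda(\mathbf f)=\sum_{i=1}^s\frac{\rho(\varepsilon\sqrt{\ell_i};f_i)}{\ell_i},\qquad \ell_i=\log(ei).\tag{1.1}$$
For every $s$, $\varepsilon$ and $\mathbf f$, the minimax squared error on a neighborhood of $\mathbf f$ has order $\Lambda(\mathbf f)^2$. One estimator and one honest confidence interval attain the benchmark at all $\mathbf f$. This leads to four further sharp results.

- The price of adapting to the two-point benchmark is $s/\log s$ in squared error.
- The price of separability is $(\log s/\log\log s)^{4/3}$ in squared error.
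- Over functions with $\max\mathbf f-\min\mathbf f\le B$, where $B\ge3s\varepsilon\sqrt{\ell_s}$, the minimax error has order $B^{1/3}(s\varepsilon/\ell_s)^{2/3}$.
- If at most $k$ components are nonzero, the local rate is (1.1), summed over those components, plus an explicit term depending only on $\varepsilon$, $k$ and $s$.

### 1.2. Bias Reduction and Adaptive Procedures

The main step is univariate. For each $L\ge1$ we construct an estimator of $M(f)$ with bias $O(\rho(\varepsilon\sqrt L;f)/L)$ and variance $O(e^{L/8}\rho(\varepsilon;f)^2)$ at every convex $f$.

After localization, $M(f)$ is expressed through integrals $\int(g')_+$, where $g$ is convex and $g'\le1$. We telescope such an integral over dyadic scales. By convexity, the increment at scale $h$ is an $O(h)$-Lipschitz function of a linear tilt of $g$. Averaging over this single direction, against an entire kernel, makes the increment an entire function of all the discretized slopes, which has an unbiased estimator. Convexity also places the singularity near the edge of the range of slopes, where approximation is more accurate. This makes the errors summable over scales.

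In $s$ dimensions, the value of $L$ for a component is the logarithm of its estimated rank. The procedure is therefore not separable.

### 1.3. Related Literature

Approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999) and Cai and Low (2011). When all components are linear, our problem is to estimate the $\ell_1$ norm of a normal mean. Its minimax rate is due to Cai and Low (2011), and to Collier et al. (2020) under sparsity. Section 4 borrows from the latter paper the form of the sparse priors and the idea of letting the approximation order grow with the observed signal. Collier and Comminges (2019) treat other sums of functions of scalar means.

These are worst-case results with one scalar per summand. Here each summand is an unknown function, with no bound on its slopes. For the $\ell_1$ norm, and for entropy (Jiao et al., 2015; Wu and Yang, 2016), bias correction amounts to multiplying the sample size by a logarithm. For bounded additive convex functions, our rate multiplies the sample size $\varepsilon^{-2}$ by $\log^2s$.

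We use the univariate procedures of Cai et al. (2024) as pilots and boost them by medians (Nemirovski and Yudin, 1983). Jackson kernels and improved approximation near an endpoint are classical (DeVore and Lorentz, 1993). The telescoping resembles multilevel Monte Carlo (Giles, 2008).

### 1.4. Organization of the Paper

Section 2 states the local minimax theorem and the two prices. Section 3 constructs the procedures. Section 4 treats sparsity, Section 5 is a discussion, and Section 6 contains the proofs.

### 1.5. Notation

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The norm is the $L_2$ norm, and $\varphi,\Phi$ are the standard normal density and distribution function. Procedures may be randomized. We write
$$b(L;f)=\frac{\rho(\varepsilon\sqrt L;f)}{L},\qquad \mathcal R(\mathcal G)=\inf_{\hat M}\sup_{\mathbf g\in\mathcal G}\mathbb E_{\mathbf g}(\hat M-M(\mathbf g))^2 .$$
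The labeling in (1.1) depends on $\mathbf f$ and is not known to the adaptive procedures.

## 2. Local Minimax Rates and Nonadaptivity

### 2.1. Local Characterization

With the labeling of (1.1), define
$$\mathcal N_\gamma(\mathbf f)=\{\mathbf g\in\mathcal F_s:\ g_0=f_0,\ \|g_i-f_i\|\le\gamma\varepsilon\sqrt{\ell_i}\text{ for all }i\ge1\},\qquad \mathcal N=\mathcal N_1 .$$
The radii $\varepsilon\sqrt{\ell_i}$ have the order of simultaneous confidence limits for a sequence of normal means.

**Theorem 2.1 (Local Minimax Rate).** *The following hold for all $s\ge1$, $\varepsilon>0$ and $\mathbf f\in\mathcal F_s$.*

*(i) $\Lambda(\mathbf g)\asymp\Lambda(\mathbf f)$ for all $\mathbf g\in\mathcal N(\mathbf f)$.*

*(ii) $\mathcal R(\mathcal N(\mathbf f))\asymp\Lambda(\mathbf f)^2$. Every interval with coverage at least $0.7$ on $\mathcal N(\mathbf f)$ has expected length at least $c\Lambda(\mathbf f)$ somewhere in $\mathcal N(\mathbf f)$.*

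*(iii) $\mathcal R(\mathcal N_\gamma(\mathbf f))\le C\gamma^{1/3}\Lambda(\mathbf f)^2$ for $0<\gamma\le1$.*

Part (iii) shows that the scale of the neighborhoods cannot be reduced. For every estimator and every $\mathbf f$, the risk at some $\mathbf g\in\mathcal N(\mathbf f)$ is at least $c\gamma^{-1/3}\mathcal R(\mathcal N_\gamma(\mathbf g))$. So the benchmark ceases to be attainable as $\gamma\to0$.

For example, let every component be $|t-1/2|^\beta$ minus its mean, for a fixed $\beta\ge1$, and let $\varepsilon\sqrt{\ell_s}\le1/2$. Then $\Lambda$ has order $s\,\varepsilon^{2\beta/(2\beta+1)}\ell_s^{-(\beta+1)/(2\beta+1)}$. The power of the logarithm depends on the function.

### 2.2. The Two-point Benchmark

The benchmark of Cai and Low (2015) is $R(\varepsilon;\mathbf f)=\sup_{\mathbf g\in\mathcal F_s}\mathcal R(\{\mathbf f,\mathbf g\})$.

**Theorem 2.2 (Price of Adaptation).**
$$\inf_{\hat M}\sup_{\mathbf f\in\mathcal F_s}\frac{\mathbb E_{\mathbf f}(\hat M-M(\mathbf f))^2}{R(\varepsilon;\mathbf f)}\asymp\frac{s}{\ell_s}.$$

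### 2.3. Separable Methods

Put $Y_0=\int dY$. The projections $\boldsymbol\pi_i(Y)$ of Chen (n.d.) are given by $\int h\,d\boldsymbol\pi_i(Y)=\int(h(t_i)-\int h)\,dY$. By orthogonality they are independent of each other and of $Y_0\sim N(f_0,\varepsilon^2)$. The $i$th has drift $f_i$ and Brownian bridge noise.

Call an estimator of the minimum *separable* if it equals $S_0(Y_0)+\sum_iS_i(\boldsymbol\pi_i(Y))$. The maps $S_i$ may depend on $i,s,\varepsilon$ and may be independently randomized.

**Theorem 2.3 (Price of Separability).**
$$\inf_{\hat M\text{ separable}}\ \sup_{\mathbf f\in\mathcal F_s}\frac{\mathbb E_{\mathbf f}(\hat M-M(\mathbf f))^2}{\Lambda(\mathbf f)^2}\asymp\Big(\frac{\ell_s}{\log(e\ell_s)}\Big)^{4/3}.$$

## 3. Adaptive Optimal Procedures

### 3.1. Sample Splitting and Pilots

Adding $\varepsilon Z_it$ to $\boldsymbol\pi_i(Y)(t)$, with independent standard normal $Z_i$, gives independent observations $dY_i=f_i\,dt+\varepsilon\,dW_i$. An observation at noise level $\sigma$ can be split into $N$ independent copies at level $\sigma\sqrt N$, by orthogonally rotating it together with $N-1$ auxiliary Brownian motions.

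For odd $N\ge5$, the *$N$-pilot* $(\tilde Z,\tilde M,\tilde r)$ of an observation at level $\sigma$ is defined as follows. Split it into $N$ copies at level $\eta=\sigma\sqrt N$. On each copy compute the estimators of the minimizer and minimum, and the $99\%$ interval for the minimum, of Cai et al. (2024). Let $\tilde Z$ and $\tilde M$ be the medians of the estimates. Let $\tilde r$ be the larger of $\eta$ and $100$ times the median interval length.

### 3.2. A One-sided Problem

Suppose $g\in\mathcal F$ has $g'\le1$ and is observed at noise level $\tau$. We estimate $V(g)=\int_0^1(g')_+$.

Let $S(x)=(\sin x/x)^6$. For $\omega\ge1$ define $p_\omega$ by
$$p_\omega(1-x^2)=c_\omega\{S(\omega(x-1))+S(\omega(x+1))\}.$$
The right side is even and entire in $x$, so $p_\omega$ is entire. Choose $c_\omega$ to make it a probability density on $(-\infty,1]$. Let $\phi_\omega$ be the entire extension of $a\mapsto\int_{-\infty}^a(a-\theta)p_\omega(\theta)\,d\theta$, and put
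$$\hat\phi_\omega(y;\sigma)=\mathbb E\,\phi_\omega(y+\mathrm i\sigma Z),\qquad Z\sim N(0,1).$$

Let $h_j=2^{-j}$, and let $\bar g_{j,i}$ be the average of $g$ on $[(i-1)h_j,ih_j]$. The slopes
$$a_{j,i}=(\bar g_{j,i+1}-\bar g_{j,i})/h_j,\qquad 1\le i<2^j,$$
have observed versions $\hat a_{j,i}\sim N(a_{j,i},\sigma_j^2)$, where $\sigma_j^2=2\tau^2h_j^{-3}$. For real $d\ge1$, let $j_d$ be the least positive integer with $2^{j_d}\ge d$, and put $\omega_j=2d\,h_j^{3/4}$. Then $\omega_j\ge1$ for $j\le j_d$. Define
$$\hat V_d=\sum_{j=1}^{j_d}\Big\{h_j\sum_i\hat\phi_{\omega_j}(\hat a_{j,i};\sigma_j)-h_{j-1}\sum_i\hat\phi_{\omega_j}(\hat a_{j-1,i};\sigma_{j-1})\Big\}.$$

**Proposition 3.1.** *If $1\le d\le L$ and $\tau\le L^{3/2}/d^2$, then $|\mathbb E\hat V_d-V(g)|\le C/d$ and $\mathbb E\hat V_d^2\le e^{CL}$.*

The main case is $d=L$ and $\tau\le L^{-1/2}$.

### 3.3. Localization

Let $f\in\mathcal F$. Fix a sufficiently large absolute integer $K$ and put $Q=48K^3$. Given $\eta,\tilde r>0$ and $\tilde Z\in[0,1]$, divide
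$$J=[x_-,x_+]=[\tilde Z-4K^3\eta^2/\tilde r^2,\ \tilde Z+4K^3\eta^2/\tilde r^2]\cap[0,1]$$
into $Q$ cells of equal length $h$. Let $X_1,\dots,X_Q$ be estimates of the cell averages $\bar f_1,\dots,\bar f_Q$. Select five consecutive cells whose largest $X_q$ is smallest, and let $x_0$ be the midpoint of the middle one. Put
$$D=\frac{4\sqrt Q\,\tilde r}{h},\qquad\lambda_\pm=|x_0-x_\pm|,\qquad g_\pm(t)=\frac{f(x_\pm+t(x_0-x_\pm))}{D\lambda_\pm}.$$
A fresh observation of $f$ at level $\sigma$ gives observations of $g_\pm$ at the known levels $\tau_\pm=\sigma/(D\lambda_\pm^{3/2})$. Compute $\hat V_d^\pm$ from these. Let $\hat f$ be the observed average on the interval of length $h/d$ centered at $x_0$, and set
$$U_d=\hat f-D\lambda_-\hat V_d^--D\lambda_+\hat V_d^+.$$

**Proposition 3.2.** *Let $z$ minimize $f$, and put $r=\rho(\eta;f)$ and $w=\eta^2/r^2$. Suppose the fixed numbers $\tilde Z,\tilde M,\tilde r,X_q$ satisfy*
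$$|\tilde Z-z|\le Kw,\qquad|\tilde M-M(f)|\le Kr,\qquad r\le\tilde r\le Kr,\tag{3.1}$$
$$\max_q|X_q-\bar f_q|\le\sqrt{2Q}\,r.\tag{3.2}$$
*If $1\le d\le L$ and $\sigma/\eta\le L^{3/2}/d^2$, then for an absolute constant $C_1\ge1$,*
$$|\mathbb EU_d-M(f)|\le Cr/d,\qquad\mathbb E(U_d-\tilde M)^2\le e^{C_1L}r^2 .$$
*Condition (3.1) alone implies $h\ge w/Q$.*

### 3.4. Estimation and Inference

*One component.* Given $L\ge1$, put $L'=\max\{1,L/(24C_1)\}$ and $H=L'e^{C_1L'}$. Let $N$ be the least odd integer that is at least $2(C_1+2)L'$. Split the observation into three copies. Use the first for the $N$-pilot, which also fixes $\eta$. Use the second for the observed cell averages $X_q$, and the third for $U_{L'}$. Define $T_L$ as the projection of $U_{L'}$ onto $[\tilde M-H\tilde r,\tilde M+H\tilde r]$.

*Ranking.* Split each $Y_i$ into three copies. From the first compute
$$\hat\rho_i=\max_{N\in\{5,5^2,\dots,N_*\}}\tilde r_{i,N}/N.$$
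Here $\tilde r_{i,N}$ comes from the $N$-pilot, and $N_*$ is the first of $5,5^2,\dots$ that is at least $\ell_s$. Let $\hat n_i$ be the rank of $\hat\rho_i$ in decreasing order, with ties broken by index. Put $\hat L_i=\log(e\hat n_i)$.

*Estimator.* Compute $T_{i,\hat L_i}$ from the second copy of $Y_i$, and set
$$\hat M=Y_0+\sum_{i=1}^sT_{i,\hat L_i}.\tag{3.3}$$

*Confidence interval.* Let $N_i$ be the least odd integer that is at least $5\hat L_i+\log(1/\alpha)$. Take $\tilde r_i$ from the $N_i$-pilot of the third copy. For a sufficiently large absolute $C_2$, let $CI_\alpha$ have center $\hat M$ and half-length
$$C_2\sum_i\frac{\tilde r_i}{\hat L_i}+C_2\alpha^{-1/2}\Big(\sum_ie^{\hat L_i/8}\tilde r_i^2\Big)^{1/2}.\tag{3.4}$$

### 3.5. Statistical Optimality

**Theorem 3.1 (Bias Reduction).** *At noise level $\varepsilon$, for all $L\ge1$ and $f\in\mathcal F$,*
$$|\mathbb E_fT_L-M(f)|\le Cb(L;f),\qquad\mathbb E_f(T_L-M(f))^2\le Ce^{L/8}\rho(\varepsilon;f)^2 .$$

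**Theorem 3.2 (Estimation and Inference).** *For all $s$, $\varepsilon$, $\alpha\in(0,1)$ and $\mathbf f\in\mathcal F_s$,*
$$\mathbb E_{\mathbf f}(\hat M-M(\mathbf f))^2\le C\Lambda(\mathbf f)^2,\qquad P_{\mathbf f}(M(\mathbf f)\in CI_\alpha)\ge1-\alpha,\qquad\mathbb E_{\mathbf f}|CI_\alpha|^2\le C_\alpha\Lambda(\mathbf f)^2,$$
*where $C_\alpha$ depends only on $\alpha$.*

## 4. Sparse Additive Functions

For $1\le k\le s$, let $\mathcal F_{s,k}$ contain the functions in $\mathcal F_s$ with at most $k$ nonzero components. Let $\mathcal S$ index the nonzero components of $\mathbf f$. They come first in the labeling, and $\Lambda(\mathbf f_{\mathcal S})$ denotes (1.1) summed over them. Put
$$t_0=2\log_+(s/k^2),\qquad L_0=1+\log_+(k^2/s),\qquad\psi=k\sqrt{(1+t_0)/L_0},$$
$$\Lambda_k(\mathbf f)=\Lambda(\mathbf f_{\mathcal S})+\varepsilon\psi .$$

We modify (3.3) by a screening step. Using the third copy of $Y_i$, let $\chi_i$ be the largest absolute observed average over the four quarters of $[0,1]$, divided by $7\varepsilon$. Keep the components in $\hat{\mathcal S}=\{i:\chi_i^2\ge t_0\}$, and compute the ranks $\hat n_i$ within $\hat{\mathcal S}$. With $\beta_0(L)$ the mean of $T_{i,L}$ at $f_i=0$, define
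$$\hat L_i=\min\{\log(e\hat n_i),\,L_0+\chi_i^2\},\qquad\hat M_k=Y_0+\sum_{i\in\hat{\mathcal S}}\{T_{i,\hat L_i}-\beta_0(\hat L_i)\}.$$

**Theorem 4.1 (Sparse Local Minimax Rate).** *For all $\mathbf f\in\mathcal F_{s,k}$, we have $\mathbb E_{\mathbf f}(\hat M_k-M(\mathbf f))^2\le C\Lambda_k(\mathbf f)^2$. If $|\mathcal S|\le k/2$, then*
$$\mathcal R(\mathcal N(\mathbf f)\cap\mathcal F_{s,k})\asymp\Lambda_k(\mathbf f)^2 .$$

**Corollary 4.1 (Global Minimax Rate).** *If $B\ge3k\varepsilon\sqrt{\ell_s}$, then*
$$\mathcal R(\{\mathbf f\in\mathcal F_{s,k}:\max\mathbf f-\min\mathbf f\le B\})^{1/2}\asymp B^{1/3}(k\varepsilon/\ell_k)^{2/3}+\varepsilon\psi .$$
*For $k=s$ the first term dominates.*

## 5. Discussion

The minimum has a function-specific benchmark that is attainable with absolute constants, without any restriction on the class of methods. The benchmark comes from neighborhoods rather than pairs of functions, and attaining it requires the components to share information.

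Our lower bounds are local minimax bounds. They do not exclude a smaller risk at particular functions in a neighborhood. We have treated the white noise model with known $\varepsilon$ and, in Section 4, known $k$. The constants were chosen for ease of proof and are too large for direct use. Random designs and components of several variables remain open.

## 6. Proof

### 6.1. Preliminaries

Let $w_f(u)$ be the length of $\{f\le M(f)+u\}$. Convexity gives $w_f(u)\le w_f(xu)\le xw_f(u)$ for $x\ge1$. Also
$$\|(M(f)+u-f)_+\|^2=2u^2\int_0^1(1-x)w_f(ux)\,dx.$$
Hence, with $r=\rho(\eta;f)$ and $x\ge1$,
$$\eta^2/r^2\le w_f(r)\le3\eta^2/r^2,\qquad x^{2/3}r\le\rho(x\eta;f)\le xr.\tag{6.1}$$
We have $r\ge\eta$, with equality exactly for constant $f$. Splitting into three copies changes $\rho$ by a constant factor only. For $L\le L'$, (6.1) gives
$$(L/L')^{2/3}\le b(L';f)/b(L;f)\le(L/L')^{1/2}.\tag{6.2}$$

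We use Proposition 2.2 and Theorems 3.1, 3.3 and 3.4 of Cai et al. (2024). The proposition gives
$$\|f-g\|\le\eta\ \Longrightarrow\ |M(f)-M(g)|\le3\rho(\eta;f).\tag{6.3}$$
The theorems give, at noise level $\eta$, estimators $\check Z\in[0,1]$ and $\check M$ and an interval $I$ such that
$$\mathbb E|\check Z-z|\le C\eta^2/r^2,\qquad\mathbb E|\check M-M(f)|+\mathbb E|I|\le Cr,\qquad P(M(f)\in I)\ge0.99.\tag{6.4}$$
Here $z$ is the minimizer, and we have bounded their $\rho_z$ by $w_f(r)$. These results are stated for unique minimizers. They extend to all of $\mathcal F$ and any minimizer $z$ by applying them to $f+\delta(t-z)^2$ and letting $\delta\to0$, since $\rho$ converges and the laws converge in total variation.

If $\|f-g\|\le\eta$, then $\|(M(f)+\rho(2\eta;f)-g)_+\|\ge\eta$. Thus $M(g)+\rho(\eta;g)\le M(f)+2\rho(\eta;f)$, and (6.3) gives
$$\|f-g\|\le\eta\ \Longrightarrow\ \rho(\eta;g)\le5\rho(\eta;f).\tag{6.5}$$

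**Lemma 6.1.** *Write $\Lambda=\Lambda(\mathbf f)$. Then $\rho_i\le\ell_i\Lambda/i$, so $\sum_i\rho_i^p\le C\Lambda^p$ for $p=3/2$ and $p=2$. If $\mathbf g\in\mathcal N(\mathbf f)$ and $n_1,\dots,n_s$ are distinct positive integers, then $\sum_ib(\ell_{n_i};g_i)\le C\Lambda$.*

*Proof.* Each of the first $i$ terms of (1.1) is at least $\rho_i/\ell_i$, which proves the first claim. If $n_i\ge\sqrt i$, then $\ell_{n_i}\ge\ell_i/2$, and (6.2) and (6.5) give $b(\ell_{n_i};g_i)\le10\,b(\ell_i;f_i)$. If $n_i<\sqrt i$, then
$$b(\ell_{n_i};g_i)\le\rho(\varepsilon\sqrt{\ell_i};g_i)\le5\sqrt{\ell_i}\,\rho_i\le Ci^{-3/4}\Lambda\le Cn_i^{-3/2}\Lambda .$$
Sum these bounds. ∎

The proofs in Sections 6.5–6.8 do not depend on Sections 6.2–6.4.

### 6.2. Proof of Theorem 2.1

We need three lemmas, which are proved afterwards.

**Lemma 6.2.** *Let $f\in\mathcal F$ have integral zero, and put $u=\rho(\eta;f)$. There are functions $g^{(\theta)}=g^{(0)}+\theta\xi\in\mathcal F$, $|\theta|\le1$, with integral zero, such that $\|g^{(\theta)}-f\|\le\eta$, $\|\xi\|\le\eta$ and*
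$$M(g^{(\theta)})=M(g^{(0)})+\lambda\theta-\kappa|\theta|,\qquad\kappa\ge u/16,\quad|\lambda|+\kappa\le u.$$
*Their oscillation is at most the larger of $u$ and that of $f$. For some $\theta\in\{-1,0,1\}$, $|M(g^{(\theta)})-M(f)|\ge u/32$.*

**Lemma 6.3.** *For $L\ge1$ there are finitely supported probability measures $\mu_0,\mu_1$ on $[-1,1]$, with equal means, such that*
$$\int|\theta|\,d(\mu_1-\mu_0)\ge\frac cL,\qquad\int\theta^2d\mu_j\le\frac C{L^2},\qquad\sum_\theta\mu_j(\{\theta\})^{1/2}\le C.$$
*If $a^2\le L$, the densities $q_j=\int\varphi(\cdot-a\theta)\,d\mu_j$ satisfy $\int(q_1-q_0)^2/\varphi\le e^{-8L}$, and hence $\int|q_1-q_0|\le e^{-4L}$.*

**Lemma 6.4.** *Let priors $\Pi_0,\Pi_1$ on $\mathcal G$ have marginal laws within total variation $0.1$. Suppose $\Pi_j(|M-m_j|>\Delta/4)\le0.05$, where $\Delta=|m_1-m_0|$. Then every estimator has average squared error at least $c\Delta^2$ under $(\Pi_0+\Pi_1)/2$. Every interval with coverage $0.7$ on $\mathcal G$ has average length at least $c\Delta$ under $\Pi_0$.*

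Lemma 6.4 applies in particular to two functions at distance at most $\varepsilon/5$. We will also use the following reduction. When the components range over lines $g_i^{(0)}+\theta_i\xi_i$, the functions $\xi_i(t_i)$ are orthogonal. By sufficiency, the data reduce to independent $N(\theta_i\|\xi_i\|/\varepsilon,1)$ variables.

*Part (i).* Lemma 6.1 gives $\Lambda(\mathbf g)\le C\Lambda(\mathbf f)$. Conversely, (6.5) and Lemma 6.1 applied at $\mathbf g$ give $\Lambda(\mathbf f)\le5\sum_ib(\ell_i;g_i)\le C\Lambda(\mathbf g)$.

*Part (ii).* The upper bound follows from (i) and Theorem 3.2.

For the lower bounds, apply Lemma 6.2 to $f_i$ with $\eta=\varepsilon\sqrt{\ell_i}$. Under $\Pi_j$, draw the $\theta_i$ independently from the measures $\mu_j$ with $L=\ell_i$. Both priors lie in $\mathcal N(\mathbf f)$, and their marginals are within total variation $\frac12\sum_i(ei)^{-4}<0.01$.

Put $b_i=b(\ell_i;f_i)$. The prior means of $M$ differ by at least $c\sum b_i=c\Lambda$. The prior variances are at most $C\sum b_i^2\le C\rho_1\Lambda$. If $\rho_1\le c_0\Lambda$ for a small absolute $c_0$, Chebyshev's inequality and Lemma 6.4 give both lower bounds.

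Otherwise, apply the last claim of Lemma 6.2 to $f_1$ with $\eta=\varepsilon/5$. This changes $M$ by at least $c\rho_1\ge cc_0\Lambda$, and Lemma 6.4 applies to the resulting pair.

*Part (iii).* Here $\mathbf f$ is known to the estimator. Fix $i$ and put
$$\eta=\gamma\varepsilon\sqrt{\ell_i},\quad L=\max\{1,\ell_i/(8C_1)\},\quad d=L\sqrt\gamma,\quad r=\rho(\eta;g_i),\quad w=\eta^2/r^2 .$$
If $d<1$, estimate $M(g_i)$ by $M(f_i)$, with error at most $3r\le3r/d$.

If $d\ge1$, use $U_d$ with $\sigma=\varepsilon$. Take $\tilde Z$, $\tilde M$ and the $X_q$ to be a minimizer, the minimum and the cell averages of $f_i$, and take $\tilde r=5\rho(\eta;f_i)$. We check the hypotheses of Proposition 3.2 for $g_i$.

By (6.3) and (6.5), $|\tilde M-M(g_i)|\le3r$ and $r\le\tilde r\le25r$. The set $\{g_i\le M(g_i)+r\}$ has length at least $w$, so it contains a point $x$ with $|f_i(x)-g_i(x)|\le r$. Then $f_i(x)\le M(f_i)+5r$. By (6.1), $x$ is within $Cw$ of both $\tilde Z$ and $z$. This gives (3.1) for large $K$. The cell errors are at most $\eta/\sqrt h\le\sqrt Q\,r$, which gives (3.2). Finally, $\varepsilon/\eta\le L^{3/2}/d^2$.

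In both cases the bias is at most $Cr/d$ and the variance is at most $Ci^{1/8}r^2$. Moreover $r\le5\gamma^{2/3}\rho(\varepsilon\sqrt{\ell_i};f_i)$. Add these independent estimators to $f_0$. The sum has bias at most $C\gamma^{1/6}\Lambda$ and, by Lemma 6.1, variance at most $C\gamma^{4/3}\Lambda^2$. ∎

#### 6.2.1. Proof of Lemma 6.2

Let $z$ minimize $f$. Put $M=M(f)$, $I=\{f\le M+u\}$, $\delta=u/(4|I|)$ and
$$p_\pm(t)=M+3u/4\pm\delta(t-z).$$
On $I$ we have $M+u/2\le p_\pm\le M+u$. The convex function $f-p_\pm$ is negative at $z$ and nonnegative at any endpoint of $I$ in $(0,1)$. It is therefore positive outside $I$. Define
$$G_\theta=\tfrac{1+\theta}2\max(f,p_+)+\tfrac{1-\theta}2\max(f,p_-).$$
This function is convex and lies between $f$ and $\max(f,M+u)$.

The interval $[a,a']=\{f\le\min(p_+,p_-)\}\subset I$ contains $\{f\le M+u/2\}$, so $a'-a\ge|I|/2$. On it, $G_\theta=M+3u/4+\theta\delta(t-z)$. To the right of $a'$ we have $f>p_-$, and both $f$ and $p_+$ are nondecreasing. So $G_\theta$ is nondecreasing there, and likewise nonincreasing to the left of $a$. Hence
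$$M(G_\theta)=M+\tfrac{3u}4+\theta\delta\big(\tfrac{a+a'}2-z\big)-|\theta|\,\delta\,\tfrac{a'-a}2 .$$
Set $g^{(\theta)}=G_\theta-\int G_\theta$. Centering is a contraction in $L_2$, and it changes the coefficient of $\theta$ by at most $u/4$. The last claim follows from $2M(g^{(0)})-M(g^{(1)})-M(g^{(-1)})=2\kappa$. ∎

#### 6.2.2. Proof of Lemma 6.3

Put $m=\lceil8L\rceil$, $P=6m$, and $x_n=\pi n/P$ for $0\le n<2P$. Let $A(x)=(\sin mx/\sin x)^4$. Its Fourier coefficients $\hat A(l)$ are nonnegative, are supported on even $l$ with $|l|<4m$, and sum to $m^4$. Also $\hat A(0)\le m^3$. For any $F$ with an absolutely convergent Fourier series,
$$\sum_n(-1)^nF(x_n)=2P\sum_{q\text{ odd}}\hat F(qP).\tag{6.6}$$
The right side vanishes for $F=A\sin^l$, $0\le l\le m$. In particular, the sums of $A(x_n)$ over even and over odd $n$ both equal $W=P\hat A(0)\in[m^4,6m^4]$. Let $\mu_j$ put mass $A(x_n)/W$ at $\sin x_n$ for each $n\equiv j\pmod2$. The two measures share their first $m$ moments.

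If $d_n$ is the distance from $n$ to $P\mathbb Z$, then $|\sin x_n|\le\pi d_n/P$ and $A(x_n)/W\le\min\{1,(3/d_n)^4\}$. Each value of $d_n$ occurs at most four times. This proves the second and third inequalities.

The Fourier coefficient of $|\sin x|$ at even $l$ is $-2/\{\pi(l^2-1)\}$. For $F=A|\sin|$, every term on the right of (6.6) is therefore negative, and $\hat F(P)\le-2m^4/\{\pi(10m)^2\}$. This gives $\int|\theta|\,d(\mu_1-\mu_0)\ge1/(25\pi m)$.

Finally, expansion in Hermite polynomials gives
$$\int\frac{(q_1-q_0)^2}\varphi\le4\sum_{l>m}\frac{L^l}{l!}\le4e^{-2(m+1)}\exp(e^2L)\le e^{-8L}.\qquad∎$$

#### 6.2.3. Proof of Lemma 6.4

The test that chooses the $m_j$ nearest to $\hat M$ has error probabilities summing to at least $0.9$. So the two probabilities of $|\hat M-M|\ge\Delta/4$ sum to at least $0.8$.

Under $\Pi_0$, the interval meets both sets $[m_j-\Delta/4,m_j+\Delta/4]$ with probability at least $1-0.35-0.45=0.2$. Its length is then at least $\Delta/2$. ∎

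### 6.3. Proof of Theorem 2.2

*Upper bound.* Put $\Sigma^2=\sum\rho_i^2$. Apply the last claim of Lemma 6.2 to $f_i$ with $\eta_i=\varepsilon\rho_i/(5\Sigma)$. By (6.1), this changes $M(f_i)$ by at least $c\rho_i^2/\Sigma$. Make only the changes of one sign, choosing the sign with the larger total. The result is within $\varepsilon/5$ of $\mathbf f$, and its minimum differs by at least $c\Sigma$. Hence $R(\varepsilon;\mathbf f)\ge c\Sigma^2$.

On the other hand, (6.2) and Cauchy–Schwarz give $\Lambda^2\le\Sigma^2\sum_i\ell_i^{-1}\le C\Sigma^2s/\ell_s$. Apply Theorem 3.2.

*Lower bound.* We choose the family so that every function in the support of the priors is flat at its minimum. Take $\mu_0,\mu_1$ with $L=\ell_s$, and put $\mu=\mu_0+\mu_1$ and $\eta=\varepsilon\sqrt L$. Let $\nu'$ be the probability measure with masses proportional to $\mu(\{\theta\})^{1/2}$. For a small absolute $c_0$, put $\nu=(1-c_0)\delta_0+c_0\nu'$.

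Let $g^{(\theta)}$ have integral zero and derivative $\eta(q_\nu(t)-\theta)$, where $q_\nu$ is the quantile function of $\nu$. Then $g^{(\theta)}=g^{(0)}-\theta\eta(t-\frac12)$. Every $g\in\mathcal F$ satisfies $2M(g)=g(0)+g(1)-\int|g'|$, so
$$M(g^{(\theta)})=\text{const}-\frac\eta2\int|x-\theta|\,d\nu(x).$$
For each $x$, we have $|\int|x-\theta|\,d(\mu_1-\mu_0)(\theta)|\le\int|\theta|\,d\mu\le C/L$. For small $c_0$, the two means of $M(g^{(\theta)})$ therefore differ by at least $c\eta/L$. The variances are at most $C\eta^2/L^2$.

Draw all $s$ components independently in this way. The marginals are within total variation $se^{-4L}/2<0.01$. For $s$ above an absolute constant, Lemma 6.4 bounds the average risk of any estimator below by $cs^2\varepsilon^2/L$.

Next, $g^{(\theta)}$ equals its minimum on an interval of length $\nu(\{\theta\})$, so $\rho(x;g^{(\theta)})\le x\,\nu(\{\theta\})^{-1/2}$. For $\mathbf g$ in the support of the priors and any $\mathbf h\in\mathcal F_s$, (6.3) and Cauchy–Schwarz give
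$$(M(\mathbf h)-M(\mathbf g))^2\le C\|\mathbf h-\mathbf g\|^2\sum_i\nu(\{\theta_i\})^{-1}.$$
The likelihood ratio test errs with probability $\Phi(-\|\mathbf h-\mathbf g\|/(2\varepsilon))$. Thus $R(\varepsilon;\mathbf g)\le C\varepsilon^2\sum_i\nu(\{\theta_i\})^{-1}$. By Lemma 6.3, the prior average of this bound is at most
$$Cs\varepsilon^2\sum_\theta\mu(\{\theta\})^{1/2}\le Cs\varepsilon^2 .$$
A supremum of ratios is at least the ratio of averages, which is at least $cs/\ell_s$.

For bounded $s$, use the constant functions $0$ and $\varepsilon/5$. At both of them $R\le Cs\varepsilon^2$. ∎

### 6.4. Proof of Theorem 2.3

Put $L_*=\log(e\ell_s)\le\ell_s$. The estimator $Y_0+\sum_iT_{i,L_*}$ is separable. By Theorem 3.1, (6.2) and Lemma 6.1, its bias is at most $C(\ell_s/L_*)^{2/3}\Lambda$ and its variance is at most $C\ell_s^{1/8}\Lambda^2$. This proves the upper bound.

Suppose a separable estimator has risk at most $A^2\Lambda^2$ everywhere. Theorem 2.1 gives $A\ge c$, so we may take $A\ge1$ at the cost of a constant. We may also assume $A\le\ell_s$. Put $L=C_0\log(eA)\le C_0L_*$, with $C_0$ a large absolute constant.

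Let $v_B$ be $2B|t-\frac12|$ minus its mean. Direct calculation gives
$$\rho(\eta;v_B)=(3B\eta^2)^{1/3}\quad\text{if }3\eta^2\le B^2.\tag{6.7}$$
Choose $B$ so large that this applies for all $\eta\le\varepsilon\sqrt{C_0\ell_s}$, and that $\rho_*=\rho(\varepsilon;v_B)\ge s\varepsilon$. Apply Lemma 6.2 to $v_B$ with $\eta=\varepsilon\sqrt L$, so that $u=\rho_*L^{1/3}$.

First let component $i$ be $g^{(\theta)}$ and let everything else vanish. Then $\Lambda\le6u$ by (6.5). By independence, there is a constant $c_i$ with $\mathbb E_\theta(S_i-c_i)^2\le49A^2u^2$ for all $\theta$. Cauchy–Schwarz and Lemma 6.3 give
$$\Big|\int\mathbb E_\theta S_i\,d(\mu_1-\mu_0)\Big|\le10Au\,e^{-2L}.$$
The corresponding difference for $M(g^{(\theta)})$ is at least $cu/L$ in absolute value. For large $C_0$, the bias $\mathbb E_\theta S_i-M(g^{(\theta)})$ therefore varies by at least $cu/L$ over the support of $\mu_0+\mu_1$.

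Now give every component the $\theta$ with the largest bias, or give every component the $\theta$ with the smallest. At one of these two functions, the total absolute bias is at least $csu/L=cs\rho_*L^{-2/3}$. At both, (6.5) gives $\Lambda\le Cs\rho_*\ell_s^{-2/3}$. Thus $A\ge c(\ell_s/L)^{2/3}\ge c(\ell_s/L_*)^{2/3}$. ∎

### 6.5. Proof of Proposition 3.1

*The kernel.* The substitution $\theta=1-x^2$ gives
$$1=2c_\omega\int_{\mathbb R}|x|S(\omega(x-1))\,dx\ge\frac{2c_\omega}\omega\int S .$$
Hence $c_\omega\le C\omega$. Since $|x||x^2-1|\le C(|x-1|+|x-1|^3)$, the same substitution gives
$$\int_{-\infty}^1|\theta|p_\omega(\theta)\,d\theta\le C/\omega.\tag{6.8}$$

Let $a\le1$, $\zeta\in\mathbb C$ and $x^2=1-a-\zeta$. Then $(\operatorname{Im}x)^2=(|x^2|-\operatorname{Re}x^2)/2\le|\zeta|$. Since $|S(y)|\le e^{6|\operatorname{Im}y|}$, we get $|p_\omega(a+\zeta)|\le C\omega e^{6\omega\sqrt{|\zeta|}}$. We have $0\le\phi_\omega(a)\le C$, $0\le\phi_\omega'(a)\le1$ and $\phi_\omega''=p_\omega$. Taylor's formula yields
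$$|\phi_\omega(a+\zeta)|\le C\omega(1+|\zeta|)^2e^{6\omega\sqrt{|\zeta|}}\quad\text{for all }a\le1.\tag{6.9}$$

Let $G=Z+\mathrm iZ'$ with independent standard normal $Z,Z'$. The law of $G$ is rotation invariant. By the mean value property, with integrability from (6.9),
$$\mathbb E\hat\phi_\omega(a+\sigma Z;\sigma)=\mathbb E\phi_\omega(a+\sigma G)=\phi_\omega(a).\tag{6.10}$$

*Bias.* The slope $a_{j,i}$ is a weighted average of $g'$ over $((i-1)h_j,(i+1)h_j)$, so $a_{j,i}\le1$. Put $F(\theta)=|\{g'>\theta\}|$ and $F_j(\theta)=h_j\#\{i:a_{j,i}>\theta\}$. Because $g'$ is nondecreasing, $\{g'>\theta\}$ is an interval ending at $1$, and so $|F_j-F|\le2h_j$. For $\theta\le1$ define
$$V_j(\theta)=h_j\sum_i(a_{j,i}-\theta)_+=\int_\theta^1F_j .$$
Then $V_0=0$ and $|V_j(0)-V(g)|\le2h_j$. Moreover $V_j-V_{j-1}$ is $6h_j$-Lipschitz. By (6.10),
$$\mathbb E\hat V_d=\sum_{j=1}^{j_d}\int_{-\infty}^1(V_j-V_{j-1})(\theta)\,p_{\omega_j}(\theta)\,d\theta .$$
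Replace each increment by its value at $0$ and use (6.8):
$$|\mathbb E\hat V_d-V(g)|\le2h_{j_d}+C\sum_j\frac{h_j}{\omega_j}\le\frac2d+\frac Cd\sum_jh_j^{1/4}\le\frac Cd .$$

*Second moment.* For $j\le j_d$ we have
$$\omega_j\le2L,\qquad\sigma_{j-1}\le\sigma_j\le4L^{3/2},\qquad\omega_j\sqrt{\sigma_j}\le3d\sqrt\tau\le3L^{3/4}.$$
By Jensen's inequality and (6.9), each value of $\hat\phi$ in $\hat V_d$ has second moment at most
$$CL^8\,\mathbb E\big[(1+|G|)^4\exp(36L^{3/4}|G|^{1/2})\big].$$
Young's inequality gives $36L^{3/4}|G|^{1/2}\le CL+|G|^2/4$, so this is at most $e^{CL}$. The absolute weights in $\hat V_d$ sum to at most $2j_d\le CL$. Minkowski's inequality completes the proof. ∎

### 6.6. Proof of Proposition 3.2

The interval $I=\{f\le M(f)+r\}$ contains $z$ and has length in $[w,3w]$. By (3.1), $w/K^2\le\eta^2/\tilde r^2\le w$. Hence $I\subset J$ and $w/Q\le h\le w/6$. In particular, $I$ contains five consecutive cells.

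By (3.2), the five selected cells have true averages between $M(f)$ and
$$M(f)+(1+2\sqrt{2Q})r\le M(f)+Dh.$$
On the middle cell, $f'$ lies between the difference quotient of the first two averages and that of the last two. So $|f'|\le D$ there, and convexity gives $g_\pm'\le1$ on $(0,1)$. Since $z\in J$,
$$M(f)=f(x_0)-\int_{x_-}^{x_0}(f')_+-\int_{x_0}^{x_+}(f')_-=f(x_0)-D\lambda_-V(g_-)-D\lambda_+V(g_+).$$

From $h\le\lambda_\pm\le Qh$ we get $D\lambda_\pm\le Cr$ and $\tau_\pm\le\sigma/(r\sqrt{Qh})\le\sigma/\eta$. Proposition 3.1 therefore applies to both terms. The average $\hat f$ has bias at most $Dh/d\le Cr/d$ for $f(x_0)$. Its standard deviation is $\sigma\sqrt{d/h}\le r\sqrt{Qd}\,\sigma/\eta\le CL^2r$. Together with $|\tilde M-M(f)|\le Kr$, these bounds prove the claim. ∎

### 6.7. Proof of Theorem 3.1

**Lemma 6.5.** *Put $r=\rho(\eta;f)$. For a sufficiently large absolute $K$, the $N$-pilot satisfies (3.1) with probability at least $1-4e^{-N}$. Moreover $P(\tilde r<r)\le e^{-N}$ and $\mathbb E(\tilde M-M(f))^2+\mathbb E\tilde r^2\le Cr^2$.*

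*Proof.* Consider one copy. By (6.4) and Markov's inequality, each of the events $|\check Z-z|>Kw$, $|\check M-M(f)|>Kr$ and $100|I|>Kr$ has probability at most $0.03$ for large $K$.

The function $g=\max\{f,M(f)+\rho(\eta/100;f)\}$ has $M(g)-M(f)\ge r/100$. Its law is within total variation $0.01$ of that under $f$. So $I$ contains both minima with $P_f$-probability at least $0.97$, and $P(100|I|<r)\le0.03$.

If $N$ independent events each have probability at most $p$, then at least half occur with probability at most $(4p)^{N/2}$. For $p=0.03$ this is at most $e^{-N}$, which proves the probability claims. Taking $p=C/x$ bounds the tails of $|\tilde M-M(f)|/r$ and $\tilde r/r$ at large $x$ by $(C/x)^{5/2}$. This gives the moments. ∎

In the construction of $T_L$, we have $\sigma=\sqrt3\,\varepsilon$ and $\sigma/\eta=N^{-1/2}\le L'^{-1/2}$. Given (3.1), each $X_q$ has standard deviation $\sigma/\sqrt h\le r\sqrt{Q/N}$. The event $E$ on which (3.1) and (3.2) hold therefore has $P(E^c)\le(4+2Q)e^{-N}$. It depends only on the first two copies.

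Condition on those copies, on $E$. Proposition 3.2 applies with both $d$ and $L$ equal to $L'$. The projection changes $U_{L'}$ by at most $(U_{L'}-\tilde M)^2/(H\tilde r)$, whose mean is at most $r/L'$. So the conditional bias of $T_L$ is at most $Cr/L'$.

Unconditionally, Lemma 6.5 gives $\mathbb E(T_L-M(f))^2\le CH^2r^2$. By Cauchy–Schwarz, $E^c$ contributes at most $CHre^{-N/2}\le Cr/L'$ to the bias.

Finally, (6.1) and (6.2) give $r/L'\le Cb(L;f)$ and
$$H^2r^2\le Ce^{3C_1L'}\rho(\varepsilon;f)^2\le Ce^{L/8}\rho(\varepsilon;f)^2.\qquad∎$$

### 6.8. Proof of Theorem 3.2

We first control the ranks. Suppose they are computed within a fixed index set $\mathcal A$, and put $\Sigma_{\mathcal A}^2=\sum_{j\in\mathcal A}\rho_j^2$. Lemma 6.5 and (6.1) give
$$\mathbb E\hat\rho_j^2\le C\rho_j^2\sum_NN^{-1}\le C\rho_j^2,\qquad P(\hat\rho_i<\rho_i/N)\le e^{-N}\quad(N=5,5^2,\dots,N_*).$$
By independence and Markov's inequality, $\mathbb E(\hat n_i\mid\hat\rho_i)\le1+C\Sigma_{\mathcal A}^2/\hat\rho_i^2$. On $\{\hat\rho_i<\rho_i/N_*\}$ use $\hat n_i\le s$ instead. Splitting according to the value of $\hat\rho_i$ and using Jensen's inequality,
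$$\mathbb E\hat n_i^{1/4}\le s^{1/4}e^{-N_*}+C\Big(\frac{\Sigma_{\mathcal A}}{\rho_i}\Big)^{1/2}\Big(1+\sum_N\sqrt N e^{-N}\Big)\le C\Big(\frac{\Sigma_{\mathcal A}}{\rho_i}\Big)^{1/2}.\tag{6.11}$$
With $\mathcal A=\{1,\dots,s\}$, Lemma 6.1 now gives
$$\mathbb E\sum_ie^{\hat L_i/4}\rho_i^2\le C\Sigma_{\mathcal A}^{1/2}\sum_i\rho_i^{3/2}\le C\Lambda^2.\tag{6.12}$$

Condition on the ranks. The summands of $\hat M$ are then independent. By Theorem 3.1 and $\varepsilon\le\rho_1$, its bias is at most $C\sum_ib(\hat L_i;f_i)$ and its variance is at most $C\sum_ie^{\hat L_i/8}\rho_i^2$. Lemma 6.1 bounds the bias by $C\Lambda$, and (6.12) bounds the mean of the variance by $C\Lambda^2$. This proves the risk bound.

By Lemma 6.5, $\tilde r_i\ge\rho(\varepsilon\hat L_i^{1/2};f_i)$ for all $i$, except with probability $\sum_ie^{-N_i}\le\alpha/2$. On this event, (3.4) exceeds the absolute conditional bias plus $(2/\alpha)^{1/2}$ conditional standard deviations, provided $C_2$ is large. Chebyshev's inequality proves coverage.

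For the length, Lemma 6.5 gives
$$\mathbb E(\tilde r_i^2\mid\text{ranks})\le C_\alpha\rho(\varepsilon\hat L_i^{1/2};f_i)^2\le C_\alpha\hat L_i\rho_i^2 .$$
Apply Minkowski's inequality and Lemma 6.1 to the first term of (3.4), and (6.12) to the second. ∎

### 6.9. Proof of Theorem 4.1

*Risk bound.* Let $A_i$ be the largest absolute average of $f_i$ over the four quarters. Convexity gives $f_i\le A_i$ on $[1/8,7/8]$, and bounds the slopes at $1/2$ in absolute value by $8A_i$. The chord over $[1/4,1/2]$ shows that $f_i(1/2)\ge-3A_i$. Hence
$$|M(f_i)|\le7A_i,\qquad\rho(\eta;f_i)\le8A_i+2\eta .$$
Also $|\chi_i-A_i/(7\varepsilon)|\le\zeta_i$, where $\zeta_i$ is the largest of four absolute $N(0,12/49)$ variables. Thus $\mathbb Ee^{\zeta_i^2}\le C$. By the definitions,
$$s\,e^{L_0/8-t_0/2}\le Ck^2/L_0\le C\psi^2.\tag{6.13}$$
Condition on the $\chi_i$ and the ranks. There are four contributions to the error.

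1. *Discarded components.* These exist only if $t_0>0$, and then $L_0=1$. They contribute at most $C\varepsilon\sum_{\mathcal S}(\sqrt{t_0}+\zeta_i)$, whose root mean square is at most $C\varepsilon\psi$.

2. *Bias of kept components.* Zero components have no bias. Since $|\beta_0(L)|\le C\varepsilon/\sqrt L\le Cb(L;f_i)$, a nonzero one has bias at most $Cb(\ell_{\hat n_i};f_i)+Cb(L_0+\chi_i^2;f_i)$. The first terms sum to at most $C\Lambda(\mathbf f_{\mathcal S})$ by Lemma 6.1. Each second term is at most $C\varepsilon(1+\zeta_i)/\sqrt{L_0}$, so their sum has root mean square at most $C\varepsilon\psi$.

3. *Variance of zero components.* Its mean is at most $C\varepsilon^2\sum_{i\notin\mathcal S}\mathbb E[e^{(L_0+\zeta_i^2)/8};\zeta_i^2\ge t_0]$. This is at most $C\varepsilon^2\psi^2$ by (6.13).

4. *Variance of nonzero components.* By (6.13) and Lemma 6.1, $\mathbb E\Sigma_{\hat{\mathcal S}}^2\le C\Lambda_k^2$. Apply (6.11) conditionally on the $\chi_i$. The mean variance is at most $C\,\mathbb E\Sigma_{\hat{\mathcal S}}^{1/2}\sum_{\mathcal S}\rho_i^{3/2}\le C\Lambda_k^2$.

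This proves the first assertion.

*Local upper bound.* Let $\mathbf g\in\mathcal N(\mathbf f)\cap\mathcal F_{s,k}$. By Lemma 6.1, its components in $\mathcal S$ contribute at most $C\Lambda(\mathbf f_{\mathcal S})$ to $\Lambda_k(\mathbf g)$. By (6.5), its other nonzero components contribute at most
$$5\varepsilon\sqrt{\ell_s}\sum_{j\le k}\ell_j^{-1}\le C\varepsilon k\sqrt{\ell_s}/\ell_k\le C\varepsilon\psi .$$
For the last step, consider $k\le s^{1/4}$ and $k>s^{1/4}$ separately. Thus $\Lambda_k(\mathbf g)\le C\Lambda_k(\mathbf f)$.

*Lower bound.* Theorem 2.1, applied to the components in $\mathcal S$, gives $c\Lambda(\mathbf f_{\mathcal S})^2$. It remains to obtain $c\varepsilon^2\psi^2$.

The last $s'=\lceil s/2\rceil$ components of $\mathbf f$ vanish, and their radii are at least $\varepsilon\sqrt{\ell_s/2}$. Replace them by $\sqrt{12}\,\varepsilon x_i(t-\frac12)$, where $x_i^2\le\ell_s/2$ and at most $k'=\lceil k/2\rceil$ of the $x_i$ are nonzero. The result lies in $\mathcal N(\mathbf f)\cap\mathcal F_{s,k}$. The data reduce to $N(x,I)$, and the minimum changes by $-\sqrt3\,\varepsilon\sum|x_i|$.

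If $k^2\le s$, compare $x=0$ with the vector equal to $a$ on a uniformly random set of size $k'$, where $a^2=c_0\log(es/k^2)$. The binomial bound on the hypergeometric moment generating function bounds the chi-square divergence by
$$\exp\{(k'^2/s')(e^{a^2}-1)\}-1\le e^{2ec_0}-1.$$
For small $c_0$, Lemma 6.4 applies with $\Delta\ge c\varepsilon\psi$.

If $k^2>s$, put $p=k/(8s)$ and take $\mu_0,\mu_1$ with $L=L_0$. Independently for each $i$, let $x_i=\theta_i\sqrt{L_0/2}$ with $\theta_i\sim\mu_j$ with probability $p$, and let $x_i=0$ otherwise. The chi-square divergence per coordinate is at most $2p^2e^{-8L_0}$, so the total is less than $e^{-7}$. The means of $M$ differ by at least $c\varepsilon k/\sqrt{L_0}$, and the variances are at most $C\varepsilon^2k/L_0$.

The sparsity constraint fails with probability $O(1/k)$. For $k$ above an absolute constant, condition both priors on it and apply Lemma 6.4. For bounded $k$, use two points at distance $\varepsilon/5$. ∎

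### 6.10. Proof of Corollary 4.1

Let $B_i$ be the oscillation of $f_i$, so that $\sum B_i\le B$. Since $w_{f_i}(u)\ge\min(1,u/B_i)$, (6.1) gives $\rho(\eta;f_i)\le\sqrt3\,\eta+(3B_i\eta^2)^{1/3}$. By Hölder's inequality,
$$\Lambda(\mathbf f_{\mathcal S})\le C\varepsilon k/\sqrt{\ell_k}+CB^{1/3}(k\varepsilon/\ell_k)^{2/3}.$$
The second term dominates under the condition on $B$. Theorem 4.1 gives the upper bound. For $k=s$ we have $\psi=s/\sqrt{\ell_s}$, which proves the last claim.

For the lower bound, take $k$ components equal to $v_{B/k}$. By (6.7), their benchmark is at least $B^{1/3}(k\varepsilon/\ell_k)^{2/3}$. By Lemma 6.2, the alternatives in the proof of Theorem 2.1(ii) keep each oscillation at most $B/k$, so they lie in the class. The linear alternatives of Section 6.9, taken at $\mathbf f=0$, have oscillation at most $\sqrt6\,k\varepsilon\sqrt{\ell_s}\le B$. They give the term $\varepsilon\psi$. ∎

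## References

Akhavan, A., Gogolashvili, D., and Tsybakov, A. B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.

Belitser, E., Ghosal, S., and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *The Annals of Statistics*, 40(6):2850–2876.

Cai, T. T., Chen, R., and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: Optimality, adaptivity and uncertainty principles. *The Annals of Statistics*, 52(1):392–411. Results are numbered as in arXiv:2305.00164.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2):1012–1041.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica*, 25:423–456.

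Chen, R. (2022). Ph.D. dissertation, University of Pennsylvania.

Chen, R. (n.d.). Optimal estimation and inference for minimizer and minimum of multivariate additive convex function. Manuscript.

Collier, O. and Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

Collier, O., Comminges, L., and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, 26(3):1989–2020.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5):2835–2885.

Kiefer, J. and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *The Annals of Mathematical Statistics*, 23(3):462–466.

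Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720.
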